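\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\RH}{\mathbb{R}\mathcal{H}_\infty}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\eig}{eig}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Attainable Trade-offs Between Tracking Error and Control Power for Multivariable Systems with Brownian References}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks which curves can arise when the optimal cost of tracking a vector Brownian motion is plotted against the weight on control power. The plant is square and rational, with integral action in all directions and no zeros on the imaginary axis. It is driven by a two-parameter compensator through a scalar channel filter, and the cost considered is the part generated by the reference. The curve is shown to be a Stieltjes-type transform of a density that lies between two envelopes computed from the singular value plots of the plant. Conversely, every measurable density between the envelopes gives a pointwise limit of curves of rational plants with exactly the same singular values, nonminimum phase zeros and zero directions. If the plant is left free and has at least two outputs, the only restriction on the shape of the density is that it cannot rise by more than the factor $\sigma_{\max}^2/\sigma_{\min}^2$, the ratio of the extreme reference intensities. A sharp universal law follows: on logarithmic scales, the optimal control power falls with the weight at a slope of at most $2\sigma_{\max}/(\sigma_{\max}+\sigma_{\min})$. For scalar and decoupled plants the slope never exceeds one. An example solved in closed form shows the difference.
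\end{abstract}

\section{Introduction}
\IEEEPARstart{P}{erformance} limitation theory relates the best result that feedback can achieve to a few features of the plant. For step tracking without a penalty on the input, these features are the nonminimum phase (NMP) zeros and their directions \cite{CQT}. Once the input is penalized, the gain of the plant at all frequencies also matters. Chen, Hara and Chen \cite{CHC} expressed this effect by a Bode-type integral for single-input-single-output (SISO) plants. Their formula for multi-input-multi-output (MIMO) plants involves the modulus and the right half plane zeros of an auxiliary function, which is obtained by spectral factorization. Single-input plants with several outputs were treated in \cite{HB}.

Guan, Chen, Feng and Li \cite{GCFL} carried the MIMO formula over to a networked loop with a band-limited, noisy channel; see \cite{two} for a scalar loop with two channels. Their reference is a vector Brownian motion whose components have intensities $\sigma_1^2,\dots,\sigma_l^2$, and their auxiliary function is a trace weighted by these intensities. The formula evaluates the cost for one plant and one weight, and the factorization must be repeated for each new weight. It therefore says little about the curve along which a designer exchanges accuracy for power. This paper asks: \emph{which curves are possible, and how does the answer depend on the gains of the plant and on the intensities of the reference?}

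Equal intensities lead to an unweighted trace, and then there is a log-determinant formula. In filtering it is the multivariable Yovits--Jackson formula, of which Fang, Ishii, Chen and Johansson \cite{FICJ} give a general version. They pass to a differently weighted trace by bounds involving the extreme eigenvalues of the weighting matrix. Such results concern one weight at a time. To our knowledge, the set of possible curves has not been described when the intensities differ.

We describe it up to pointwise limits, for square plants with integral action and no zeros on the imaginary axis. Theorem~\ref{th1} represents the cost by a matrix density whose eigenvalues are majorized, at almost every point, by distribution functions of the singular values of the plant. Theorem~\ref{th2}, the main result, shows that the singular values impose no further restriction on the diagonal of this density, which is all that the cost involves. The density of a decoupled plant is monotone, but that of a coupled plant can switch between its envelopes arbitrarily often. Theorem~\ref{th3} removes all reference to the plant. Corollary~\ref{co2} then gives the largest factor by which raising the weight can reduce the optimal control power.

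Several ideas come from other fields. Theorem~\ref{th1} is a relative of Putnam's inequality \cite{Put} and of the Carey--Pincus mosaic \cite{CP} for operators with a small commutator. That theory includes a realization theorem, but it produces abstract operators, whereas we need rational plants of a fixed size with prescribed gains. Our direct proof of Theorem~\ref{th1} uses phases of compressions of sectorial matrices, as in \cite{WCKQ}. The proof of Theorem~\ref{th2} borrows from the theory of composites the idea of realizing an analytic function by fine mixing \cite{Mil}, and from \cite{MPT} the idea of solving an inverse spectral problem by building a linear system. Here the mixing takes place along the frequency axis.

Section II collects notation and three lemmas. Section III states the problem and proves the results. Section IV works out an example, and Section V concludes.

\section{Preliminaries}
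The spaces $L_2=H_2\oplus H_2^\perp$ on the imaginary axis carry the norm $\|e\|_2^2=\frac1{2\pi}\int_{-\infty}^{\infty}\|e(j\omega)\|_F^2\dd\omega$. Functions in $H_2$ are analytic in $\mathbb{C}_+=\{\re s>0\}$, and $\Pi_+$ is the orthogonal projection onto $H_2$. The stable proper real rational matrices form $\RH$. We write $\iota_i$ for the $i$th coordinate vector, $\im A=(A-A^H)/2j$, and $\oint$ for the mean over the unit circle. For $d,\mu\in\mathbb{R}^l$, the majorization $d\prec\mu$ means that, for every $k$, the sum of the $k$ largest entries of $d$ is at most that of $\mu$, with equality for $k=l$. Equivalently, $d$ is a convex combination of permutations of $\mu$. Standard facts on majorization and eigenvalue interlacing are taken from \cite{HJ}. We also use the following classical results.

\begin{itemize}
\item[(F1)] If a complex rational square matrix is bounded on the imaginary axis and has uniformly positive definite Hermitian part there, then it equals $A_-A_+$ with rational factors such that $A_+^{\pm1}$ are bounded in $\re s\ge0$ and $A_-^{\pm1}$ are bounded in $\re s\le0$ \cite{CG}.
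\item[(F2)] An invertible real rational matrix that is Hermitian positive semidefinite on the imaginary axis equals $G(s)G^T(-s)$, with $G$ real rational and $G^{\pm1}$ analytic in $\mathbb{C}_+$ \cite{You}.
\item[(F3)] Let $\Phi$ be continuous and positive definite on the unit circle. The infimum of $\oint h^H\Phi h$ over vector polynomials with $h(0)=v$ is a Hermitian form $v^H\Phi_0v$, and $\log\det\Phi_0=\oint\log\det\Phi$ \cite{WM}.
\item[(F4)] Given finitely many integrable functions $\phi_\tau:(0,\infty)\to\mathbb{R}^n$, the integrals $\int\phi_{\tau_x}(x)\dd x$ over all measurable choices $x\mapsto\tau_x$ form a compact convex set \cite{DWW}.
\end{itemize}

A \emph{symbol} is a real rational $l\times l$ matrix $\Psi$, possibly improper, that has no poles on the imaginary axis, is Hermitian positive semidefinite there, and vanishes at $s=0$. Necessarily $\Psi'(0)=0$. The eigenvalues $\psi_1(\omega)\ge\dots\ge\psi_l(\omega)$ of $\Psi(j\omega)$ are even, continuous, and bounded by $c\,\omega^2(1+\omega^2)^n$ for some $c,n$. For $x>0$ put
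\begin{equation}\label{mu}
\mu_i(x)=\frac1\pi\int_{\{\omega>0:\ \psi_i(\omega)>x\}}\frac{\dd\omega}{\omega^2},
\qquad k_\rho(x)=\frac{\rho}{1+\rho x}.
\end{equation}
We call $\mu_i$ the \emph{distribution} of $\psi_i$. Each $\mu_i$ is finite and nonincreasing, and $\mu_1\ge\dots\ge\mu_l$. Fubini's theorem gives, for $\rho\notin(-\infty,0]$,
\begin{equation}\label{ci}
c_i(\rho):=\frac1\pi\int_0^\infty\frac{\log(1+\rho\psi_i(\omega))}{\omega^2}\dd\omega
=\int_0^\infty k_\rho(x)\mu_i(x)\dd x .
\end{equation}
For $\rho>0$ define the Hermitian matrix $W_\Psi(\rho)$ by
\begin{equation}\label{W}
v^HW_\Psi(\rho)v=\inf_{e\in H_2}\Big\{\|e\|_2^2+\rho\big\|\Psi^{1/2}(v/s-e)\big\|_2^2\Big\}.
\end{equation}
The infimum is finite, as the choice $v/s-e=v/(s(1+s)^n)$ with large $n$ shows. It is a Hermitian form in $v$ because it is a partial infimum of a nonnegative Hermitian form.

\begin{lemma}\label{le1}
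Let $v$ be real and let $\nu$ be a positive integer. The infimum (\ref{W}) is unchanged if $e\in H_2$ is required to be real rational with $v/s-e=O(s^{-\nu})$ at infinity.
\end{lemma}
\begin{IEEEproof}
Increase $\nu$ so that $\psi_1=O(\omega^{2\nu})$ at infinity. Given $e$ of finite cost, replace $y=v/s-e$ by $y/(1+\delta s)^\nu$. Since $\|(1-(1+\delta s)^{-\nu})/s\|_2^2=O(\delta)$, dominated convergence shows that the cost is recovered as $\delta\to0$. For fixed $\delta$, the cost of $(v/s-e)/(1+\delta s)^\nu$ is continuous in $e\in H_2$, so $e$ may be taken rational. Averaging $e(s)$ with $\overline{e(\bar s)}$ makes it real and, by convexity, does not increase the cost.
\end{IEEEproof}

\begin{lemma}\label{le2}
Let $\psi$ be an even function with finitely many discontinuities and $0\le\psi\le c\,\omega^2(1+\omega^2)^n$, where $n\ge0$ is an integer. For every $\eta>0$ there is a scalar symbol $\varphi\ge\psi$ with $\inf_\omega\varphi(j\omega)/\omega^2>0$ and
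\[
\int_0^\infty\frac{\log(1+\varphi)-\log(1+\psi)}{\omega^2}\dd\omega<\eta .
\]
\end{lemma}
\begin{IEEEproof}
As a function of $t=1/(1+\omega^2)\in(0,1)$, the quotient $\psi/(\omega^2(1+\omega^2)^n)$ is bounded and has finitely many discontinuities. It is therefore an almost everywhere (a.e.) limit of uniformly bounded majorants that are continuous on $[0,1]$. By the Weierstrass theorem these can be taken to be polynomials that are positive on $[0,1]$. Multiply back and use dominated convergence.
\end{IEEEproof}

The next lemma is the building block of the converse. It shows that one lossless filter can distribute the intervals $(0,b_i)$ among $l$ channels in any prescribed way, for all weights at once.

\begin{lemma}\label{le3}
Let $b\in[0,\infty)^l$. Let $\Omega_1,\dots,\Omega_l\subset(0,\infty)$ be finite unions of intervals with $\sum_i1_{\Omega_i}=\sum_i1_{(0,b_i)}$ a.e., and put $a_i(\rho)=\exp\int_{\Omega_i}k_\rho\dd x$. There is a real rational $l\times l$ matrix $\Gamma(z)$, unitary on the unit circle, such that for all $\rho>0$ and $v\in\mathbb{C}^l$,
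\begin{equation}\label{cell}
\inf_{h(0)=v}\oint h^H\big(I+\rho\,\Gamma^H\diag(b)\Gamma\big)h=\sum_{i=1}^la_i(\rho)|v_i|^2,
\end{equation}
where $h$ ranges over vector polynomials.
\end{lemma}
\begin{IEEEproof}
Up to finitely many points, $\Omega_i=(0,\beta_0)\cup(\alpha_1,\beta_1)\cup\dots\cup(\alpha_n,\beta_n)$ with $0\le\beta_0<\alpha_1<\beta_1<\dots<\beta_n$. Thus
\[
a_i(\rho)=\prod_{p=0}^n(1+\rho\beta_p)\Big/\prod_{p=1}^n(1+\rho\alpha_p).
\]
By the converse of Cauchy's interlacing theorem, some real symmetric matrix of order $n+1$ has eigenvalues $\beta_p$ and trailing block $\diag(\alpha_p)$. Take the direct sum over $i$ and move the $l$ leading coordinates to the front. This gives a real symmetric $A\ge0$, with trailing block $A_1$, such that the form $\cQ(u,\xi)$ of $I+\rho A$ satisfies
\begin{equation}\label{schur}
\min_\xi\cQ(v,\xi)=\sum_ia_i(\rho)|v_i|^2 .
\end{equation}
By hypothesis $\prod_ia_i(\rho)=\prod_i(1+\rho b_i)$. Hence $\det(I+\rho A)=\det(I+\rho A_1)\prod_i(1+\rho b_i)$ for all $\rho$. The matrices $A$ and $\diag(b)\oplus A_1$ have the same order, so they have the same spectrum. Therefore $A=O^T(\diag(b)\oplus A_1)O$ with $O$ real orthogonal, and
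\begin{equation}\label{store}
\begin{bmatrix}y\\ \xi'\end{bmatrix}=O\begin{bmatrix}u\\ \xi\end{bmatrix}
\quad\Longrightarrow\quad
y^H(I+\rho\diag(b))y=\cQ(u,\xi)-\cQ(0,\xi').
\end{equation}
Put $\Gamma(z)=O_{11}+O_{12}Z(z)$, where $Z(z)=(zI-O_{22})^{-1}O_{21}$. Orthogonality gives $I-\Gamma^H\Gamma=(|z|^2-1)Z^HZ$. So $\Gamma$ is unitary on the circle, and any singularities there are removable.

Let $h=\sum_{p=0}^{p_0}u_pz^p$ with $u_0=v$, and set $u_p=0$ for $p<0$. Starting from $\xi_{p_0}=0$, define $(y_p,\xi_{p-1})=O(u_p,\xi_p)$ for all $p\le p_0$. Then $\sum y_pz^p=\Gamma(z)h(z)$ for $|z|>1$, and Parseval's identity gives $\sum\|y_p\|^2=\sum\|u_p\|^2$. Summing (\ref{store}) with $\rho=0$ now shows that $\xi_p\to0$ as $p\to-\infty$. For $\rho>0$, the integral in (\ref{cell}) equals
\[
\sum_{p\le p_0}y_p^H(I+\rho\diag(b))y_p\ \ge\ \sum_{p\le0}\big(\cQ(u_p,\xi_p)-\cQ(0,\xi_{p-1})\big)=\cQ(v,\xi_0).
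\]
By (\ref{schur}), the matrix of the form on the left of (\ref{cell}) is at least $\diag(a_i(\rho))$. By (F3), its determinant is $\prod_i(1+\rho b_i)=\prod_ia_i(\rho)$. The two matrices are therefore equal.
\end{IEEEproof}

\section{Tracking Performance Trade-offs}
The loop is that of \cite{GCFL}:
\[
y=Pu_c,\qquad u_c=F(K_1r+K_2y)+Hn .
\]
Here $[K_1\ K_2]$ is a stabilizing rational compensator, $F=fI$ models the bandwidth of the channel, and $Hn$ is colored Gaussian noise. The reference $r$ is independent of $n$. Its components are independent Brownian motions with intensities $\sigma_i^2$, numbered so that $\sigma_1\ge\dots\ge\sigma_l>0$. Put $U=\diag(\sigma_i)$. We call $(P,F)$ \emph{admissible} if the following hold.
\begin{itemize}
\item $P$ is $l\times l$, proper, real rational and invertible. Its inverse has no poles on the imaginary axis, and $P^{-1}(0)=0$.
\item $f\in\RH$ has no zeros on the imaginary axis, and none of its zeros in $\mathbb{C}_+$ is a pole of $P$.
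\end{itemize}
Zeros at infinity are allowed.

Let $P=N_0M^{-1}$ be a coprime factorization, so that $PF=NM^{-1}$ with $N=fN_0$ is one too. Write $N=LN_m$, where $N_m$ is minimum phase and $L$ is allpass with $L(0)=I$. The factor $L$ records the NMP zeros of the plant and the channel, with their directions. It is the product of the allpass factor $L_0$ of $N_0$ and the scalar allpass factor of $f$.

The performance index is the steady-state value of $J=E\{(1-\epsilon)\|r-y\|^2+\epsilon\|u_c\|^2\}$, with $0<\epsilon<1$. As shown in \cite{GCFL}, it splits into a reference part and a noise part, which depend on different Youla parameters. Hence $J^*=J_U^*+J_V^*$, where $J_V^*$ does not depend on $U$ and is absent if there is no noise. Our subject is $J_U^*$. With the weight $\rho=\epsilon/(1-\epsilon)$, one has $J_U^*=(1-\epsilon)\cJ(\rho)$, where
\begin{equation}\label{J}
\cJ(\rho)=\inf_{Q\in\RH}\Big\{\big\|(I-NQ)U/s\big\|_2^2+\rho\big\|FMQU/s\big\|_2^2\Big\}.
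\end{equation}
We call $\cJ$ the \emph{trade-off curve}. It is concave, and it is smooth by Theorem~\ref{th1} below. Each $Q$ gives an affine majorant of $\cJ$. Consequently, along any minimizing sequence the two squared norms in (\ref{J}) converge to
\[
\cD(\rho)=\cJ(\rho)-\rho\cJ'(\rho),\qquad \cP(\rho)=\cJ'(\rho).
\]
These are the optimal error variance and the optimal control power due to the reference.

The \emph{symbol of the plant} is defined on the imaginary axis by $\Psi=L_0^H(PP^H)^{-1}L_0=L^H(PP^H)^{-1}L$. Its eigenvalues are $\psi_i=g_i^{-2}$, where $g_1\le\dots\le g_l$ are the singular values of $P(j\omega)$. The singular value plots therefore determine the $\mu_i$ and the two envelopes
\[
w_-(x)=\sum_{i=1}^l\sigma_{l+1-i}^2\,\mu_i(x),\qquad w_+(x)=\sum_{i=1}^l\sigma_i^2\mu_i(x).
\]
Finally, $\cD_0=\|(L^{-1}-I)U/s\|_2^2$ is the familiar cost of the NMP zeros \cite{CQT,GCFL}.

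\begin{theorem}\label{th1}
For every symbol $\Psi$ there is a measurable Hermitian matrix function $\Xi$ such that
\begin{equation}\label{rep}
W_\Psi(\rho)=\int_0^\infty k_\rho(x)\,\Xi(x)\dd x\quad(\rho>0),\qquad \eig\Xi(x)\prec\mu(x)\ \text{ a.e.}
\end{equation}
For an admissible pair $(P,F)$ with symbol $\Psi$, the density $w=\sum_i\sigma_i^2\,\Xi_{ii}$ satisfies
\begin{equation}\label{curve}
\cJ(\rho)=\cD_0+\int_0^\infty\frac{\rho\,w(x)}{1+\rho x}\dd x,\qquad w_-\le w\le w_+\ \text{ a.e.}
\end{equation}
\end{theorem}
\begin{IEEEproof}
In the first three steps we assume that $\Psi$ is proper.

\emph{Step 1: complex weights.} Define $\cK:\mathbb{C}^l\to L_2$ by $\cK v=\Psi^{1/2}v/s$. Let $\cX=\Psi^{1/2}\Pi_+\Psi^{1/2}$, a bounded nonnegative operator on $L_2$. Solving the least squares problem (\ref{W}) gives
\begin{equation}\label{res}
W:=W_\Psi(\rho)=\rho\,\cK^*(I+\rho\cX)^{-1}\cK .
\end{equation}
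This formula extends $W$ to $\rho\notin(-\infty,0]$. Fix $\rho$ with $\theta=\arg\rho\in(0,\pi)$. The Hermitian part of $e^{-j\theta/2}(I+\rho\Psi)$ is $\cos(\theta/2)(I+|\rho|\Psi)$. By (F1), $I+\rho\Psi=A_-A_+$, and we may normalize $A_\pm(0)=I$. Then $A_-'(0)=-A_+'(0)$.

For $y=A_+^{-1}v/s$ we have
\[
\rho\Psi y=(A_--I)v/s+(I-A_+^{-1})v/s,
\]
with the first term in $H_2^\perp$ and the second in $H_2$. Thus $\Pi_+(\rho\Psi y)=v/s-y$, and so $(I+\rho\cX)\Psi^{1/2}y=\cK v$. It follows that
\begin{equation}\label{der}
W=\frac1{2\pi}\int_{-\infty}^\infty\frac{A_--A_+^{-1}}{\omega^2}\dd\omega=-A_-'(0)=A_+'(0).
\end{equation}
To evaluate the integral, whose integrand is regular at $0$, indent the path to the right of $0$. Then close it on the right for $A_+^{-1}$ and on the left for $A_-$. The same argument proves (\ref{der}) for $\rho>0$.

\emph{Step 2: a phase inequality.} Put $C(s)=A_+(s)A_-(-\bar s)^{-H}$. This matrix is rational and bounded in $\re s\ge0$, with $C(0)=I$ and $C'(0)=W-W^H$. On the axis,
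\[
C=A_-^{-1}(I+\rho\Psi)A_-^{-H}.
\]
So $e^{-j\theta/2}C$ has uniformly positive definite Hermitian part on the axis and, by the Poisson formula, in $\mathbb{C}_+$. For a constant $l\times k$ matrix $Y$ with $Y^HY=I$, the principal logarithm therefore defines a bounded analytic function
\[
\chi(s)=\tr\Log\big(Y^HC(s)Y\big),\qquad \chi(0)=0,\quad\chi'(0)=2j\tr\big(Y^H(\im W)Y\big).
\]
At a fixed frequency write $A_-^{-H}Y=Y_1Z$, with $Y_1^HY_1=I$ and $Z$ invertible of order $k$. Then $Y^HCY=Z^H(I+\rho Y_1^H\Psi Y_1)Z$. The imaginary part of $\tr\Log$ of the last expression is continuous in $Z$. Modulo $2\pi$ it is the argument of the determinant, which does not depend on $Z$. Since the invertible complex matrices form a connected set, we may take $Z=I$.

The $i$th largest eigenvalue of $Y_1^H\Psi Y_1$ lies in $[0,\psi_i]$, and $\arg(1+\rho x)$ increases with $x\ge0$. Hence
\[
0\le\im\chi(j\omega)\le\sum_{i\le k}\arg(1+\rho\psi_i(\omega)),
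\]
with equality on the right if $k=l$. Now let $t\downarrow0$ in the Poisson formula
\[
\frac{\im\chi(t)}{t}=\frac1\pi\int_{-\infty}^\infty\frac{\im\chi(j\omega)}{t^2+\omega^2}\dd\omega .
\]
Monotone convergence gives
\begin{equation}\label{kyfan}
\tr\big(Y^H(\im W)Y\big)\le\sum_{i\le k}\im c_i(\rho),\qquad\text{with equality if }k=l .
\end{equation}

\emph{Step 3: inversion.} By (\ref{res}) and the spectral theorem, $W_\Psi(\rho)=\int k_\rho\dd\Lambda$ for a finite positive semidefinite matrix measure $\Lambda$ on $[0,\infty)$. The $\mu_i$ are integrable because $\Psi$ is proper. If $-1/\rho=x_0+jt$ with $t>0$, then $\im k_\rho(x)=t/((x-x_0)^2+t^2)$. Thus both sides of (\ref{kyfan}) are Poisson integrals. The case $k=l$ shows that $\tr\Lambda$ has density $\sum_i\mu_i$. Since $\Lambda\ge0$, it has a density $\Xi\ge0$. Letting $t\downarrow0$ at the common Lebesgue points gives
\begin{equation}\label{kyfan2}
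\tr\big(Y^H\Xi(x_0)Y\big)\le\sum_{i\le k}\mu_i(x_0)
\end{equation}
for all $Y$, with equality if $k=l$. By Ky Fan's maximum principle, this is (\ref{rep}).

\emph{Step 4: improper symbols.} The symbols $\Psi_\delta=\Psi(I+\delta\Psi)^{-1}$ are proper and increase to $\Psi$ as $\delta\downarrow0$. Their distributions increase to the $\mu_i$. Also $W_{\Psi_\delta}\uparrow W_\Psi$. Indeed, the minimizers $e_\delta$ in (\ref{W}) are bounded in $H_2$; let $e$ be a weak limit point. By weak lower semicontinuity, the cost of $e$ for any fixed $\Psi_{\delta'}$ is at most $\lim_\delta v^HW_{\Psi_\delta}v$. By monotone convergence, so is its cost for $\Psi$.

The densities satisfy $0\le\Xi_\delta\le\mu_1I$. Along a sequence $\delta\downarrow0$, the quotients $\Xi_\delta/\mu_1$ converge weak$^*$ in $L_\infty(\{\mu_1>0\})$. Denote the limit by $\Xi/\mu_1$, and put $\Xi=0$ elsewhere. Since $k_\rho\mu_1$ is integrable, the integral representation passes to the limit. So do the trace identity and the linear inequalities (\ref{kyfan2}), for a countable dense set of $Y$ and hence for all $Y$.

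\emph{Step 5: the tracking problem.} If $Q$ has finite cost in (\ref{J}), then $e_i=(I-N_mQ)\iota_i/s$ belongs to $H_2$. We have $(L^{-1}-I)/s\in H_2^\perp$ and $FMQ=P^{-1}LN_mQ$. So the cost of $Q$ is
\[
\cD_0+\sum_i\sigma_i^2\Big(\|e_i\|_2^2+\rho\big\|\Psi^{1/2}(\iota_i/s-e_i)\big\|_2^2\Big).
\]
Conversely, $N_m^{-1}$ has no finite poles in $\re s\ge0$. Any $e_1,\dots,e_l$ as in Lemma~\ref{le1}, with $\nu$ large, therefore come from the matrix $Q\in\RH$ with columns $N_m^{-1}(\iota_i-se_i)$. Hence
\begin{equation}\label{JW}
\cJ(\rho)=\cD_0+\sum_i\sigma_i^2\,[W_\Psi(\rho)]_{ii}.
\end{equation}
The diagonal of $\Xi(x)$ is majorized by its eigenvalues, and so by $\mu(x)$. The rearrangement inequality now gives (\ref{curve}).
\end{IEEEproof}

\begin{remark}\label{re1}
If $U=\sigma I$, the envelopes coincide and
\[
\cJ(\rho)=\cD_0+\frac{\sigma^2}{\pi}\int_0^\infty\log\det\big(I+\rho(PP^H)^{-1}\big)\frac{\dd\omega}{\omega^2}.
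\]
This is the control counterpart of the trace formula in \cite{FICJ}, and for $l=1$ it is the formula of \cite{CHC}. In this case $w$ is nonincreasing. The same is true for a diagonal plant and any $U$, since its cost is a sum of scalar costs.
\end{remark}

Both envelopes are nonincreasing as well, so one might expect this of every density. In fact no relation between the values of $w$ at different points survives in the limit.

\begin{theorem}\label{th2}
Let $(P,F)$ be admissible, and let $d:(0,\infty)\to\mathbb{R}^l$ be measurable with $d(x)\prec\mu(x)$ a.e. There are admissible pairs $(P_n,F)$, not depending on $U$, such that $P_n$ has the same singular values as $P$ at every frequency, the factor $L$ is unchanged, and
\[
\cJ_n(\rho)\longrightarrow\cD_0+\sum_{i=1}^l\sigma_i^2\int_0^\infty k_\rho(x)\,d_i(x)\dd x\qquad\text{for all }\rho>0 .
\]
The first derivatives converge too. In particular, for fixed $U$, the pointwise limits of trade-off curves of admissible plants with these singular values and this $L$ are exactly the functions (\ref{curve}), where $w$ is any measurable function between $w_-$ and $w_+$.
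\end{theorem}
\begin{IEEEproof}
Fix $\eta>0$ and a finite set $\mathcal{R}$ of weights, and put $t_i(\rho)=\int k_\rho d_i\dd x$. In Steps 1--4 we construct a symbol $\hat\Psi$, with the same eigenvalues as $\Psi$ at every frequency, such that
\begin{equation}\label{goal}
[W_{\hat\Psi}(\rho)]_{ii}\le t_i(\rho)+5\eta\qquad(1\le i\le l,\ \rho\in\mathcal{R}).
\end{equation}
Upper bounds suffice, because the trace is fixed by Theorem~\ref{th1}.

\emph{Step 1: switching permutations.} Let $x\mapsto\tau_x$ range over measurable choices of a permutation of $\{1,\dots,l\}$. By (F4), the arrays $\big(\int k_\rho\,\mu_{\tau_x(i)}\dd x\big)_{i,\rho}$ form a compact convex set. A linear functional is maximized on this set by choosing the best permutation at each $x$. Since $d(x)\prec\mu(x)$, the maximum is at least the value of the functional at $(t_i(\rho))_{i,\rho}$. Hence this array belongs to the set. By approximation in the finite measure $\sum_{\rho\in\mathcal R}k_\rho\mu_1\dd x$, we obtain a choice $\tau_x$ with finitely many switches such that
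\begin{equation}\label{s1}
\int_0^\infty k_\rho(x)\,\mu_{\tau_x(i)}(x)\dd x\le t_i(\rho)+\eta .
\end{equation}
For $b\in[0,\infty)^l$ set
\[
\Omega_i(b)=\{x>0:\ x<b_{\tau_x(i)}\},\qquad a_i(b,\rho)=\exp\int_{\Omega_i(b)}k_\rho\dd x .
\]
These sets satisfy the hypothesis of Lemma~\ref{le3}. By Fubini's theorem, the left side of (\ref{s1}) equals $\frac1\pi\int_0^\infty\omega^{-2}\log a_i(\psi(\omega),\rho)\dd\omega$, where $\psi=(\psi_1,\dots,\psi_l)$.

\emph{Step 2: an oscillating weight matrix.} Divide a compact band in $(0,\infty)$ into finitely many intervals $B_m$. For $|\omega|\in B_m$ put $b(\omega)=b^m$, where $b^m_i=\sup_{B_m}\psi_i$. For $|\omega|$ outside the band put $b(\omega)=(\psi_1(\omega),\dots,\psi_1(\omega))$, so that $a_i(b(\omega),\rho)=1+\rho\psi_1(\omega)$ there. The function $\log a_i$ is Lipschitz in $b$, and $c_1(\rho)$ is finite. A wide band and a fine division therefore give
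\begin{equation}\label{s2}
\frac1\pi\int_0^\infty\frac{\log a_i(b(\omega),\rho)}{\omega^2}\dd\omega\le t_i(\rho)+2\eta .
\end{equation}
Let $\Gamma_m$ be given by Lemma~\ref{le3} for $b^m$ and the sets $\Omega_i(b^m)$. For a delay $T>0$ define
\[
S_T(\omega)=\Gamma_m(e^{-j\omega T})^H\diag(\psi(\omega))\,\Gamma_m(e^{-j\omega T})\qquad(|\omega|\in B_m),
\]
and $S_T(\omega)=\Psi(j\omega)$ outside the band. Then $S_T(\omega)$ has eigenvalues $\psi_i(\omega)$, and $S_T(-\omega)=\overline{S_T(\omega)}$.

\emph{Step 3: test functions.} Fix $i$ and $\rho\in\mathcal{R}$, and write $a(\omega)=a_i(b(\omega),\rho)$. Apply Lemma~\ref{le2} to $a-1$, and Theorem~\ref{th1} with weight $1$ to the resulting scalar symbol. By (\ref{s2}), there is a scalar $e_0\in H_2$ such that $y_0=1/s-e_0$ satisfies
\begin{equation}\label{s3}
\|e_0\|_2^2+\big\|(a-1)^{1/2}y_0\big\|_2^2\le t_i(\rho)+3\eta .
\end{equation}
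Given $\eta'>0$, Lemma~\ref{le3} supplies polynomials $h_m$ with $h_m(0)=\iota_i$ and
\[
\oint h_m^H\big(I+\rho\,\Gamma_m^H\diag(b^m)\Gamma_m\big)h_m\le a_i(b^m,\rho)+\eta' .
\]
Let $\Delta_T=y_0\,(h_m(e^{-j\omega T})-\iota_i)$ for $|\omega|\in B_m$, and $\Delta_T=0$ outside the band. We first evaluate
\[
\mathcal{I}_T(e)=\|e\|_2^2+\rho\big\|S_T^{1/2}(\iota_i/s-e)\big\|_2^2
\]
at $e=e_0\iota_i-\Delta_T$, although this function need not lie in $H_2$.

Outside the band the integrand is at most $|e_0|^2+(a-1)|y_0|^2$. For $|\omega|\in B_m$ it is at most
\[
\|e_0\iota_i-y_0(h_m-\iota_i)\|^2+\rho|y_0|^2\,h_m^H\Gamma_m^H\diag(b^m)\Gamma_mh_m ,
\]
with $h_m$ and $\Gamma_m$ evaluated at $e^{-j\omega T}$. This is a finite sum of integrable functions of $\omega$ multiplied by continuous periodic functions of $\omega T$. By the Riemann--Lebesgue lemma, the periodic factors may be replaced by their means as $T\to\infty$. We have $\oint(h_m-\iota_i)=0$ and $\oint\|h_m-\iota_i\|^2=\oint\|h_m\|^2-1$. The averaged integrand is therefore at most $|e_0|^2+(a-1+\eta')|y_0|^2$. For small $\eta'$, (\ref{s3}) gives
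\[
\limsup_{T\to\infty}\mathcal{I}_T(e_0\iota_i-\Delta_T)<t_i(\rho)+4\eta .
\]

To restore causality, choose $q=(1+s)^n$ with $\psi_1/|q|^2$ bounded, and put
\[
e_T=e_0\iota_i-q^{-1}\Pi_+(q\Delta_T)\in H_2 .
\]
The function $q\Delta_T$ is a finite sum of fixed $L_2$ functions multiplied by delays $e^{-pTs}$ with $p\ge1$. Hence $\|(I-\Pi_+)(q\Delta_T)\|_2\to0$. The difference between $e_T$ and $e_0\iota_i-\Delta_T$ thus tends to zero in $L_2$ with weight $1+\rho\psi_1$. There are finitely many pairs $(i,\rho)$, so one value of $T$ gives $\mathcal{I}_T(e_T)\le t_i(\rho)+4\eta$ for all of them. Note also that $\psi_1^{1/2}(\iota_i/s-e_T)\in L_2$.

\emph{Step 4: rational approximation with the same eigenvalues.} For $\omega>0$ write $S_T=\Theta^H\Psi\Theta$ with $\Theta$ measurable and unitary. By the spectral theorem,
\begin{equation}\label{cayley}
\Theta=\big((I-Z)(I+Z)^{-1}\big)^2
\end{equation}
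with $Z$ measurable, skew-Hermitian and of norm at most one. Extend both functions to $\omega<0$ by complex conjugation. The Fej\'er means of $Z$ in the variable $(1-s)/(1+s)$ are real rational, are skew-Hermitian on the axis, and converge to $Z$ a.e. Substituted into (\ref{cayley}), they give real rational matrices $\Theta_n$ that are unitary on the axis and converge to $\Theta$ a.e.

The symbols $\Theta_n^T(-s)\Psi(s)\Theta_n(s)$ have eigenvalues $\psi_i$ and converge to $S_T$ a.e. Dominated convergence, applied to the finitely many test functions $e_T$, shows that one of these symbols satisfies (\ref{goal}).

\emph{Step 5: the plant.} By (F2), write $\hat\Psi^{-1}=G(s)G^T(-s)$, and put $\hat P=L_0G$. This plant has the singular values of $P$ at every frequency. It is therefore proper, and its inverse has no poles on the axis and vanishes at $0$. It has no poles in $\mathbb{C}_+$, so $(\hat P,F)$ is admissible. Since $G$ has neither poles nor zeros in $\mathbb{C}_+$, the allpass factor of the numerator of $\hat P$ is $L_0$. The symbol of $\hat P$ is thus $\hat\Psi$.

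By Theorem~\ref{th1}, $\tr W_{\hat\Psi}(\rho)=\sum_ic_i(\rho)=\sum_it_i(\rho)$. Together with (\ref{goal}), this gives $|[W_{\hat\Psi}(\rho)]_{ii}-t_i(\rho)|\le5l\eta$ on $\mathcal{R}$. Let $\eta\to0$ while $\mathcal{R}$ exhausts the positive rationals, and use (\ref{JW}). The curves are nondecreasing and concave, and the limit is smooth. So the curves and their first derivatives converge at every $\rho>0$.

For the last assertion, any $w$ between the envelopes equals $\vartheta w_++(1-\vartheta)w_-$ with $\vartheta(x)\in[0,1]$ measurable. Take $d_i=\vartheta\mu_i+(1-\vartheta)\mu_{l+1-i}$. Conversely, every limit has the form (\ref{curve}), by Theorem~\ref{th1} and the weak$^*$ compactness of the set of such $\vartheta$.
\end{IEEEproof}

Because (\ref{curve}) holds pointwise in $x$, it bounds the error and the power separately. Bounds on $\cJ$ alone cannot be differentiated to give this.

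\begin{corollary}\label{co1}
For an admissible pair and $\rho>0$, put
\[
p_i=c_i'(\rho)=\frac1\pi\int_0^\infty\frac{\dd\omega}{\omega^2(\rho+g_i^2(\omega))},\qquad \delta_i=c_i(\rho)-\rho p_i .
\]
Then
\[
\sum_i\sigma_{l+1-i}^2\,p_i\le\cP(\rho)\le\sum_i\sigma_i^2p_i,\qquad
\sum_i\sigma_{l+1-i}^2\,\delta_i\le\cD(\rho)-\cD_0\le\sum_i\sigma_i^2\delta_i .
\]
Each bound is the exact infimum or supremum over admissible plants with the same singular values and the same $L$.
\end{corollary}
\begin{IEEEproof}
Differentiating (\ref{curve}) gives
\begin{equation}\label{PD}
\cP(\rho)=\int_0^\infty\frac{w(x)\dd x}{(1+\rho x)^2},\qquad
\cD(\rho)-\cD_0=\int_0^\infty\frac{\rho^2x\,w(x)\dd x}{(1+\rho x)^2}.
\end{equation}
Both kernels are positive. Insert $w_\pm$, and use (\ref{ci}) and Theorem~\ref{th2}.
\end{IEEEproof}

We now leave the plant free and keep only the reference.

\begin{theorem}\label{th3}
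The density $w\ge0$ of every admissible pair satisfies $\int_0^\infty w(x)(1+x)^{-1}\dd x<\infty$ and, outside a null set,
\begin{equation}\label{quasi}
w(x')\le\frac{\sigma_1^2}{\sigma_l^2}\,w(x)\qquad\text{whenever }x<x' .
\end{equation}
Conversely, let $l\ge2$, let $f\in\RH$ have no zeros on the imaginary axis, and let $w\ge0$ be any measurable function with these two properties. Then there are admissible pairs $(P_n,F)$ with $P_n$ minimum phase such that $\cJ_n(\rho)-\cD_0\to\int_0^\infty k_\rho w\dd x$ for all $\rho>0$, together with the first derivatives.
\end{theorem}
\begin{IEEEproof}
By Theorem~\ref{th1},
\begin{equation}\label{sand}
\sigma_l^2\,m\le w\le\sigma_1^2\,m\quad\text{a.e.},
\end{equation}
where $m=\sum_i\mu_i$ is nonincreasing. This proves the first part.

For the converse, put $m(x)=\sigma_1^{-2}\operatorname{ess\,sup}_{x'>x}w(x')$. This function is nonincreasing. It satisfies (\ref{sand}), by (\ref{quasi}) and the Lebesgue differentiation theorem. Hence $w=(\vartheta\sigma_1^2+(1-\vartheta)\sigma_l^2)m$ with $\vartheta(x)\in[0,1]$ measurable. Since $k_\rho\le\max(1,\rho)k_1$, it suffices to approximate $w$ in $L_1(k_1\dd x)$ by densities covered by Theorem~\ref{th2}.

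In this norm, $m$ is a limit of step functions $\sum_{i=1}^n(\pi\omega_i)^{-1}1_{[x_{i-1},x_i)}$, where $0=x_0<\dots<x_n<\infty$ and $0<\omega_1<\dots<\omega_n<\omega_{n+1}=\infty$. Such a step function is the distribution of the even function $\psi$ that equals $0$ on $[0,\omega_1)$ and $x_i$ on $[\omega_i,\omega_{i+1})$. By Lemma~\ref{le2} and (\ref{ci}), there is thus a scalar symbol $\varphi$, bounded below by a positive multiple of $\omega^2$, whose distribution $\tilde m$ is arbitrarily close to $m$.

Let $p(s)$ be the factor of $1/\varphi$ given by (F2). The plant $\diag(p,ap,\dots,ap)$ with $a\ge1$ is admissible and minimum phase. It has $\mu_1=\tilde m$ and $\mu_i(x)=\tilde m(a^2x)$ for $i\ge2$. The latter tend to zero in $L_1(k_1\dd x)$ as $a\to\infty$. So, for this plant, $\vartheta w_++(1-\vartheta)w_-$ is arbitrarily close to $w$. Theorem~\ref{th2} and a diagonal argument over rational weights finish the proof.
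\end{IEEEproof}

\begin{corollary}\label{co2}
For every admissible pair, every $\rho>0$ and every $\lambda>1$,
\begin{equation}\label{law}
\frac{\cP(\rho)}{\cP(\lambda\rho)}\le\lambda\left(\frac{\sigma_1\sqrt\lambda+\sigma_l}{\sigma_1+\sigma_l\sqrt\lambda}\right)^{2},
\qquad
-\frac{\mathrm{d}\log\cP}{\mathrm{d}\log\rho}\le\frac{2\sigma_1}{\sigma_1+\sigma_l}.
\end{equation}
For each $l\ge2$ and each $U$, both constants are best possible, even among minimum phase plants. For diagonal plants they can be replaced by $\lambda$ and $1$.
\end{corollary}
\begin{IEEEproof}
Rescaling $x$ preserves (\ref{quasi}) and (\ref{sand}), so we may take $\rho=1$. Put
\[
x_0=\frac{\sigma_1}{\sigma_l\sqrt\lambda},\qquad
\beta=\frac{1+\lambda x_0}{1+x_0},\qquad
\phi(x)=\frac1{(1+x)^2}-\frac{\beta^2}{(1+\lambda x)^2}.
\]
Then $\beta^2$ is the first constant in (\ref{law}). The function $\phi$ is negative on $(0,x_0)$ and positive on $(x_0,\infty)$, with
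\[
\int_0^{x_0}\phi\dd x=-\frac{(\beta-1)^2}{\lambda-1},\qquad
\int_{x_0}^\infty\phi\dd x=\frac{(\lambda-\beta)^2}{\lambda(\lambda-1)} .
\]
Since $m$ is nonincreasing, (\ref{PD}) and (\ref{sand}) give
\[
\cP(1)-\beta^2\cP(\lambda)=\int_0^\infty w\phi\dd x
\le m(x_0)\Big(\sigma_l^2\int_0^{x_0}\phi\dd x+\sigma_1^2\int_{x_0}^\infty\phi\dd x\Big).
\]
The right side is zero because $(\beta-1)/(\lambda-\beta)=x_0$. This proves the first inequality, and the second follows as $\lambda\downarrow1$.

For sharpness, let $w$ equal $\sigma_l^2$ on $(0,x_0)$, $\sigma_1^2$ on $(x_0,x_1)$, and $0$ beyond $x_1$. Theorem~\ref{th3} applies to this density, and its ratio $\cP(1)/\cP(\lambda)$ tends to $\beta^2$ as $x_1\to\infty$. A smaller constant in the second inequality would, on integration, improve the first for $\lambda$ near $1$. For a diagonal plant $w$ is nonincreasing by Remark~\ref{re1}, so the estimate applies with $m=w$ and with both intensities replaced by $1$.
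\end{IEEEproof}

\begin{remark}
Along the optimal curve, $\mathrm{d}\cD/\mathrm{d}\log\cP=-\rho\cP$. A slope of at most one in (\ref{law}) therefore means that $\cD$ is convex in $\log\cP$: each further decibel of control power removes no more error than the previous one. By Corollary~\ref{co2}, this rule holds for all admissible plants if and only if the reference intensities are equal. Otherwise $\cD$ is always convex in $\cP^\alpha$ for $\alpha=(\sigma_1-\sigma_l)/(2\sigma_1)$, and no smaller positive exponent works for all plants.
\end{remark}

\section{Illustrative Example}
A plant of low order already shows the effect. Let $f$ be a first-order low-pass filter and
\[
P(s)=\frac1s\begin{bmatrix}1&b\,\dfrac{s-1}{s+1}\\[2mm]0&1\end{bmatrix},\qquad b>0 .
\]
The plant is minimum phase, so $\cD_0=0$. Its singular values are $(\sqrt{b^2+4}\mp b)/(2|\omega|)$, exactly those of two uncoupled integrators. With $\zeta=(1-s)/(1+s)$, its symbol is $\omega^2D^HS^2D$, where
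\[
D=\diag(1,\zeta),\qquad S=\frac1{\sqrt{b^2+4}}\begin{bmatrix}2&b\\ b&b^2+2\end{bmatrix}.
\]

For the proper symbol $\Psi_\delta$ used in the proof of Theorem~\ref{th1}, the factor is
\[
A_+=\big(I+(\zeta^{-1}-1)uu^T\big)A_0D,\qquad
A_0=(I+\sqrt{\rho+\delta}\,sS)(I+\sqrt\delta\,sS)^{-1}.
\]
Here $u$ is a unit vector parallel to $A_0(1)^{-1}\iota_2$, a choice that cancels the pole at $s=1$. Using (\ref{der}) and letting $\delta\downarrow0$, we find $W_\Psi(\rho)=\sqrt\rho\,S+2uu^T-2\iota_2\iota_2^T$. With $t=\sqrt{\rho/(b^2+4)}$, the limiting $u$ is parallel to $(-bt,1+2t)^T$. Hence
\[
\cJ(\rho)=\big(2\sigma_1^2+(b^2+2)\sigma_2^2\big)t+(\sigma_1^2-\sigma_2^2)\frac{2b^2t^2}{(1+2t)^2+b^2t^2}.
\]
Stieltjes inversion gives
\[
\Xi_{11}(x)=\frac1{\pi\sqrt{(b^2+4)x}}\left(2+\frac{8b^2x}{(b^2+4)(x-1)^2+16x}\right).
\]
The bracket lies between $2$ and $(b^2+4)/2$. So $\Xi_{11}$ lies between the distributions $(\sqrt{b^2+4}\mp b)/(2\pi\sqrt x)$, as Theorem~\ref{th1} requires. For large $b$ it has a pronounced peak near $x=1$. With $b=20$, it rises from about $0.17$ at $x=1/4$ to about $3.20$ at $x=1$.

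Take $b=20$, $\sigma_1=1$ and $\sigma_2=1/20$. Then $\cP(1.01)\approx0.519$ and $\cP(9.09)\approx0.0473$. A ninefold increase of the weight divides the control power by almost $11$. By Corollary~\ref{co2}, no admissible SISO or diagonal plant, of any order, gives a factor above $9$.

\section{Conclusions}
For admissible plants we have determined, up to pointwise limits, all trade-off curves for tracking a Brownian motion that are compatible with given singular value plots and given NMP zeros and directions. With equal reference intensities there is one such curve. In general, coupling can move the density freely between two envelopes. For a free plant, the ratio of the extreme intensities alone sets the sharp limit on how fast the optimal control power falls as its weight grows.

The converse theorems give no bound on the McMillan degree of the approximating plants, and it would be useful to know how the degree limits the oscillation of the density. We have also not prescribed the off-diagonal entries of $\Xi$, which the present index does not involve. The corresponding question for the noise term $J_V^*$ is left open.

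\end{document}
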